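\documentclass[10pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newcommand{\ind}{\perp\mkern-9.5mu\perp}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{\bf Identification with Hidden Mediators by Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ghassami, Yang, Shpitser and Tchetgen Tchetgen showed that mediation and front-door parameters can be recovered from two proxies of an unobserved mediator, through either an outcome bridge function or a treatment bridge function. We give a simpler proof of this result and of the efficiency theorem that accompanies it. (i) We show that the two identification formulae are a single statement: exchanging the outcome with the likelihood ratio of the mediator, and one proxy with the other, turns each into the other. (ii) We obtain all cases of multiple robustness from one telescoping sum. (iii) We read off the efficient influence function from the same sum, without differentiating a bridge function or decomposing a tangent space. Non-binary treatments need no further argument.\\

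\noindent\textbf{Keywords:} Proximal Causal Inference; Hidden Mediator; Bridge Function; Completeness; Multiple Robustness; Influence Function.
\end{abstract}

\section{Introduction}

The mediation formula and the front-door formula both average an outcome regression from one treatment arm over the mediator distribution of another arm \citep{pearl2001,pearl2009}. When the mediator is hidden, neither ingredient is observed. Building on the proxy methods of \citet{miao2018} and \citet{cui2024}, \citet{ghassami2025}, henceforth GYST, proved that the average is nevertheless identified. Their main result is a pair of formulae, one using an outcome bridge function and one using a treatment bridge function (their Theorems 1 and 2, extended to non-binary treatments in their Theorem 5). They also found the efficient influence function (Theorems 3 and 6) and proved its multiple robustness (Theorem 4). These numbers refer to the arXiv version of January 2023.

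GYST prove their Theorems 1--4 by four separate calculations. In this paper we replace the calculations with two observations. The first is that a treatment bridge function is an outcome bridge function for a different ``outcome'', the likelihood ratio of the mediator between the two arms. One short argument therefore proves both formulae, each under its own assumptions. The second is that a moment function which takes its weights from one law and its regressions from another is unbiased under both laws. This gives an exact expression for the change in the parameter, in which the influence function is already visible.

Section \ref{sec:models} fixes notation, Section \ref{sec:id} states the main theorem, and Sections \ref{sec:est} and \ref{sec:nb} treat efficiency and non-binary treatments. Section \ref{sec:comp} explains which steps have been removed and which ideas are borrowed. Complete proofs, which use no result of GYST, are in the appendix.

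\section{Causal Parameters with Mediators}
\label{sec:models}

\subsection{Notation and Basic Assumptions}

We observe $O=(X,Z,W,A,Y)$, where $X$ is a vector of covariates, $A$ is the treatment, $Y$ is the outcome, and $Z$ and $W$ are proxies of an unobserved mediator $M$. Until Section \ref{sec:nb}, the treatment takes the two values $a$ and $a'$. Sums over continuous variables stand for integrals. We fix versions of all conditional laws, and read conditional independences as statements about these versions. The next two assumptions are those of GYST.

\begin{assumption}[Positivity]
\label{as:pos}
The densities $p(m\mid a,x)$ and $p(a\mid x)$ are positive at all values of their arguments.
\end{assumption}

\begin{assumption}[Proxies]
\label{as:proxy}
$(i)$ $Y\ind Z\mid\{A,M,X\}$; $(ii)$ $W\ind\{A,Z\}\mid\{M,X\}$.
\end{assumption}

\subsection{Parameters of Interest}

Define
\[
\mu(a',x):=\sum_m E(Y\mid m,a',x)\,p(m\mid a,x),\qquad
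\psi_1:=E\big(\mu(a',X)\big),\qquad
\psi_2:=E\big(I(A=a')\mu(a',X)\big).
\]
In the mediation model, $\psi_1$ is the mean $E(Y^{(a',M^{(a)})})$ that defines the natural direct and indirect effects \citep{pearl2001}. The sum $E(I(A=a)Y)+\psi_2$ is $E(Y^{(a)})$ in the front-door model \citep{pearl2009}, and is $E(Y^{(A,M^{(a)})})$ in the model of \citet{fulcher2020}. We do not use these interpretations. The task is to express $\psi_1$ and $\psi_2$ through the law of $O$.

\section{Identification with Hidden Mediators}
\label{sec:id}

\subsection{Identification Using Either Bridge Function}

Call a variable $V$ \emph{complete} if, for every $x$, the only square-integrable $g$ with $E(g(M)\mid V,a',x)=0$ is $g=0$, both equalities being almost sure. Define the likelihood ratios
\[
R:=\frac{p(M\mid a,X)}{p(M\mid a',X)},\qquad
\rho:=\frac{p(W\mid a,X)}{p(W\mid a',X)}.
\]

\begin{assumption}
\label{as:h}
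$Z$ is complete, and there is an outcome bridge function $h=h(W,X)$, that is, a solution of
\begin{equation}
\label{eq:h}
E(Y-h\mid Z,a',X)=0.
\end{equation}
\end{assumption}

\begin{assumption}
\label{as:q}
$W$ is complete, and there is a treatment bridge function $q=q(Z,X)$, that is, a solution of
\begin{equation}
\label{eq:q}
E(q\mid W,a',X)=\rho.
\end{equation}
\end{assumption}

We adopt two conventions that are implicit in GYST. First, the sums and expectations in our statements converge absolutely, term by term. Second, the function of $M$ to which completeness is applied is square-integrable. This function is $E(Y-h\mid M,a',x)$ under Assumption \ref{as:h} and $E(R-q\mid M,a',x)$ under Assumption \ref{as:q}; GYST apply completeness to the same two functions. The main theorem is the following.

\begin{theorem}[GYST, Theorems 1 and 2]
\label{thm:id}
Let Assumptions \ref{as:pos} and \ref{as:proxy} hold.

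\noindent$(i)$ Under Assumption \ref{as:h}, $\mu(a',x)=E(h\mid a,x)$. Hence
\[
\psi_1=\sum_{w,x}h(w,x)p(w\mid a,x)p(x),\qquad
\psi_2=\sum_{w,x}h(w,x)p(w\mid a,x)p(a'\mid x)p(x).
\]
$(ii)$ Under Assumption \ref{as:q}, $\mu(a',x)=E(Yq\mid a',x)$. Hence
\[
\psi_1=E\Big(\frac{I(A=a')}{p(a'\mid X)}\,Yq\Big),\qquad
\psi_2=E\big(I(A=a')\,Yq\big).
\]
\end{theorem}

Neither part requires the bridge function or the completeness condition of the other, and the bridge functions need not be unique. The proof rests on the exchange
\begin{equation}
\label{eq:swap}
(Y,\;W,\;h)\;\longleftrightarrow\;(R,\;Z,\;q).
\end{equation}
This symmetry is not apparent in \eqref{eq:h} and \eqref{eq:q}, because $Y$ is observed and $R$ is not. It appears once $\rho$ is recognized as the regression of $R$ on $W$.

\subsection{The Role of Square-Integrability}

The second convention does not weaken the theorem, in the sense that the statement is false without it.

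\begin{proposition}
\label{prop:ex}
If the square-integrability convention is dropped, each part of Theorem \ref{thm:id} can fail, even though all sums converge absolutely. Part $(ii)$ can fail with $Y$ binary and $q=1$.
\end{proposition}

\section{Robustness and Efficiency}
\label{sec:est}

This section concerns only the law of $O$. We assume that $p(a\mid x)$ and $p(a'\mid x)$ are positive, and that $p(w\mid a,x)=0$ whenever $p(w\mid a',x)=0$, so that $\rho$ is defined. Both follow from Assumptions \ref{as:pos} and \ref{as:proxy}. We treat the two parameters together by choosing three weights as follows.
\[
\begin{array}{c|ccc}
 & \omega & \nu & \beta\\ \hline
\psi_1 & I(A=a')/p(a'\mid X) & I(A=a)/p(a\mid X) & 1\\
\psi_2 & I(A=a') & I(A=a)\,p(a'\mid X)/p(a\mid X) & I(A=a')
\end{array}
\]
Given a solution $h$ of \eqref{eq:h}, let $\eta:=E(h\mid a,X)$. The functional in Theorem \ref{thm:id}$(i)$ is $\xi:=E(\beta\eta)$, and the moment function of GYST is
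\[
\phi:=\omega q\,(Y-h)+\nu\,(h-\eta)+\beta\eta.
\]
Let $\phi^*$ be the same expression with arbitrary working functions $q^*(Z,X)$, $h^*(W,X)$ and $\eta^*(X)$, and with weights $\omega^*$ and $\nu^*$ computed from a working propensity score $p^*(A\mid X)$.

\begin{theorem}
\label{thm:mr}
If $h$ solves \eqref{eq:h}, then
\begin{equation}
\label{eq:bias}
E(\phi^*)-\xi=E\big((\omega^*q^*-\omega\rho)(h-h^*)\big)+E\big((\nu^*-\nu)(h^*-\eta^*)\big).
\end{equation}
The first term is zero if $h^*=h$, or if $\omega^*=\omega$ and $q^*$ solves \eqref{eq:q}. The second is zero if $\nu^*=\nu$, or if $\eta^*=E(h^*\mid a,X)$.
\end{theorem}

This contains Theorem 4 of GYST, where $\eta^*=\sum_w h^*(w,X)p^*(w\mid a,X)$. A correct $p^*(A\mid X)$ or a correct $p^*(W\mid a,X)$ removes the second term. A correct $h^*$, which we then take as $h$, removes the first. So does a correct $q^*$ when $\omega^*=\omega$, which holds always for $\psi_2$, and for $\psi_1$ when $p^*(A\mid X)$ is correct. Taking $h^*=\eta^*=0$ shows that $\xi=E(\omega qY)$ if a treatment bridge function exists, so that $\xi$ does not then depend on the choice of $h$.

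We turn to efficiency. Let $L_2(W,X)$ and $L_2(Z,X)$ be taken under the law given $A=a'$, with norm $\|\cdot\|$, and let $T:L_2(W,X)\to L_2(Z,X)$ be the contraction $Tf:=E(f\mid Z,a',X)$. The model $\mathcal M$ consists of the laws under which \eqref{eq:h} has a solution in $L_2(W,X)$.

\begin{assumption}
\label{as:eff}
At the true law $P\in\mathcal M$: $(i)$ $T$ is surjective, the solution $h$ of \eqref{eq:h} is unique, and \eqref{eq:q} has a solution $q$; $(ii)$ $I(A=a')Y$ and $\omega q$ have finite second moments.
\end{assumption}

Part $(i)$ is the hypothesis of GYST, except that we do not assume uniqueness of $q$. Part $(ii)$ supplies moment conditions, which they leave unstated.

\begin{theorem}[GYST, Theorem 3]
\label{thm:eff}
Let Assumption \ref{as:eff} hold, let $s(O)$ be bounded with mean zero, and let $dP_t:=(1+ts)\,dP$. For small $|t|$, the law $P_t$ lies in $\mathcal M$ and has a unique outcome bridge function, and
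\[
\frac{d}{dt}\,\xi(P_t)\Big|_{t=0}=E\big((\phi-\xi)s\big).
\]
Consequently, when $\phi$ has finite variance, $\phi-\xi$ is the efficient influence function of $\xi$ at $P$, and the efficiency bound is $\operatorname{var}(\phi)$.
\end{theorem}

\section{Extension to Non-Binary Treatments}
\label{sec:nb}

For a general treatment variable, the front-door functional is $\psi_3:=E(\mu(A,X))$. The preceding results compare one level $a'$ with the baseline $a$, and their proofs use neither the absence of other levels nor $a'\neq a$. We may therefore apply them level by level. Write $h(w,a',x)$, $q(z,a',x)$ and $\eta(a',x)$ for the functions at level $a'$.

\begin{corollary}[GYST, Theorems 5 and 6]
\label{cor:nb}
$(i)$ Let Assumptions \ref{as:pos} and \ref{as:proxy} hold. If Assumption \ref{as:h} holds at every level, then $\psi_3=\xi_3:=E(\eta(A,X))$. If Assumption \ref{as:q} holds at every level, then $\psi_3=E(Yq(Z,A,X))$.

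\noindent$(ii)$ Let $A$ have finitely many levels, and let Assumption \ref{as:eff} hold at each, with $\omega=I(A=a')$. In the model where \eqref{eq:h} is solvable at every level, the efficient influence function of $\xi_3$ is
\[
q(Z,A,X)\{Y-h(W,A,X)\}+\frac{I(A=a)}{p(a\mid X)}\sum_{a'}p(a'\mid X)\{h(W,a',X)-\eta(a',X)\}+\eta(A,X)-\xi_3,
\]
provided that this function has finite variance.
\end{corollary}

\section{Comparison with \citet{ghassami2025} and Related Work}
\label{sec:comp}

GYST prove part $(i)$ of Theorem \ref{thm:id} by showing that $E(Y-h\mid M,a',x)=0$, using the completeness argument of \citet{miao2018}. We keep this step, so for part $(i)$ in isolation our proof is theirs in shorter form. The step cannot be avoided, since its conclusion is equivalent to part $(i)$ (Remark \ref{rem:min}). The simplification is that the same step now proves the whole theorem. For part $(ii)$, GYST use a chain of eight implications, which applies Bayes' rule to the posterior densities of $M$ in both arms, and then a second calculation to bring in $Y$. We need neither.

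The ratio $R$ is not new. It appears in that chain, and analogous ratios appear in \citet{su2024} and \citet{wu2026}; the latter still state separate results for the two kinds of bridge function. \citet{kallus2021} develop the two kinds in parallel for hidden confounders, and the two observed bridge equations are known to be adjoint \citep{bennett2022}. Adjointness shows that the two formulae agree when both bridge functions exist. The exchange \eqref{eq:swap} acts on the unobserved law and carries the assumptions with it, so it applies when only one exists.

For robustness, GYST check four cases in turn. Identity \eqref{eq:bias}, which covers them all, is a product bias formula of the kind studied by \citet{robins2008}, \citet{rotnitzky2021} and \citet{ghassami2022}. For efficiency, GYST proceed as \citet{cui2024} did. They differentiate the functional and the bridge equation, rewrite three terms as covariances with the score, describe the tangent space as a sum of two subspaces, and split the influence function between them. We replace the differentiation with the exact identity \eqref{eq:exact}. We replace the tangent space calculation with the fact that a small perturbation of an invertible operator is invertible, which also constructs the submodels. The general principle that doubly robust moment functions yield influence functions is due to earlier work \citep{robins2008,chernozhukov2022}, as is the link between the range of a conditional expectation operator and a full tangent space \citep{chen2018}.

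\appendix
\bigskip
\begin{center}
{\LARGE\bf Appendix}
\end{center}

\section{Proofs of the Results}

\begin{proof}[Proof of Theorem \ref{thm:id}]
Fix $x$, and write $E'$ for expectation given $A=a'$, $X=x$. Weighting by $R$ changes the law of $M$ to $p(m\mid a,x)$ and leaves the laws given $M$ unchanged. Thus $E'(RY)=\mu(a',x)$. Since $W\ind A\mid\{M,X\}$, we also have $E'(Rf(W))=E(f(W)\mid a,x)$ for all $f$; equivalently, $E'(R\mid W)=\rho$. The two claims about $\mu$ therefore read
\begin{align*}
(i)&\quad Z\text{ complete and }E'(Y-h\mid Z)=0\quad\Longrightarrow\quad E'\big(R\,(Y-h)\big)=0,\\
(ii)&\quad W\text{ complete and }E'(R-q\mid W)=0\quad\Longrightarrow\quad E'\big(Y\,(R-q)\big)=0.
\end{align*}
By Assumption \ref{as:proxy}, and because $R$ is a function of $M$, in this stratum
\begin{equation}
\label{eq:sym}
\text{each of $Y,W$ is independent of each of $R,Z$ given $M$.}
\end{equation}
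The exchange \eqref{eq:swap} preserves \eqref{eq:sym} and interchanges $(i)$ and $(ii)$, together with their integrability conventions. So it suffices to deduce $(i)$ from \eqref{eq:sym} alone.

Let $g(M):=E'(Y-h\mid M)$. Applying \eqref{eq:sym} to $Y$ and to $h$ separately,
\[
E'(Y-h\mid V)=E'(g(M)\mid V)\qquad\text{for }V=Z\text{ and for }V=R.
\]
With $V=Z$ the left side is zero, so $g=0$ by completeness. With $V=R$ we then get $E'(Y-h\mid R)=0$, and hence $E'(R(Y-h))=0$.

Averaging $\mu(a',x)$ against $p(x)$ and against $p(a'\mid x)p(x)$ gives the formulae for $\psi_1$ and $\psi_2$.
\end{proof}

\begin{remark}
\label{rem:min}
Conversely, part $(i)$ implies $g=0$. Its conclusion is $E'(Rg)=0$, and its hypotheses are unaffected if $p(m\mid a,x)$ is changed so that $R=1$, or so that $R$ is proportional to $2+\operatorname{sign}g(M)$. These two choices give $E'(g)=0$ and $E'(2g+|g|)=0$.
\end{remark}

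\begin{proof}[Proof of Theorem \ref{thm:mr}]
In each row of the table, $\omega$, $\nu$ and $\beta$ have the same conditional mean $c(X)$ given $X$. Hence, for $f=f(W,X)$ and $k=k(X)$,
\begin{equation}
\label{eq:bal}
E(\omega\rho f)=E\big(c(X)E(f\mid a,X)\big)=E(\nu f),\qquad E(\nu k)=E(\beta k).
\end{equation}
In particular $\xi=E(\nu\eta)=E(\nu h)$. Splitting $h=(h-h^*)+(h^*-\eta^*)+\eta^*$ and using \eqref{eq:bal} gives the first line below. The second holds because $E(\omega^*q^*(Y-h))=0$ by \eqref{eq:h}.
\begin{align*}
\xi&=E\big(\omega\rho\,(h-h^*)+\nu\,(h^*-\eta^*)+\beta\eta^*\big),\\
E(\phi^*)&=E\big(\omega^*q^*(h-h^*)+\nu^*(h^*-\eta^*)+\beta\eta^*\big).
\end{align*}
Subtracting gives \eqref{eq:bias}. For the vanishing statements, condition the first term of \eqref{eq:bias} on $(W,A,X)$ and the second on $(A,X)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:eff}]
Write $h_t=h+\delta_t$ and $Sf:=E(sf\mid Z,a',X)$. Under $P_t$, equation \eqref{eq:h} is $E((1+ts)(Y-h_t)\mid Z,a',X)=0$, that is,
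\[
(T+tS)\,\delta_t=t\,E\big(s(Y-h)\mid Z,a',X\big).
\]
Uniqueness of $h$ makes $T$ injective, so $T$ is a bounded bijection and has a bounded inverse. As $S$ is bounded, $T+tS$ has a uniformly bounded inverse for small $|t|$. The $L_2$ spaces of $P_t$ and $P$ have the same elements, so $h_t$ exists and is unique, and $\|\delta_t\|=O(t)$.

Let $E_t$ denote expectation under $P_t$, and let $\eta_t:=E_t(h_t\mid a,X)$. Combine the weights of $P$ with the regressions of $P_t$:
\[
\phi_t:=\omega q\,(Y-h_t)+\nu\,(h_t-\eta_t)+\beta\eta_t.
\]
Under $P$, the functions $\omega,q,\nu$ are correct, so $E(\phi_t)=\xi(P)$ by Theorem \ref{thm:mr}. Under $P_t$, the first two terms have mean zero, so $E_t(\phi_t)=\xi(P_t)$. Therefore, exactly,
\begin{equation}
\label{eq:exact}
\xi(P_t)-\xi(P)=E_t(\phi_t)-E(\phi_t)=t\,E(s\phi_t).
\end{equation}

It remains to check that the terms of $\phi_t$ are integrable and that $E|\phi_t-\phi|\to0$. Let $C$ denote constants not depending on $t$. For $f\in L_2(W,X)$, equations \eqref{eq:bal} and \eqref{eq:q} and the Cauchy--Schwarz inequality give
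\[
E(\nu|f|)=E(\omega q|f|)\le E|\omega qf|\le C\|f\|.
\]
So the terms of $\phi$ are integrable, and $E|\omega q\delta_t|$ and $E(\nu|\delta_t|)$ are $O(t)$. Given $(A,X)$, the density of $P_t$ relative to $P$ is $1+O(t)$ uniformly, so $|\eta_t-\eta|\le C\,E(|\delta_t|+|th|\mid a,X)$. Hence $E(\beta|\eta_t-\eta|)=E(\nu|\eta_t-\eta|)=O(t)$ as well. By \eqref{eq:exact}, the derivative at $t=0$ is $E(s\phi)=E((\phi-\xi)s)$.

The path $P_t$ has score $s$, and these scores are dense among the square-integrable functions of mean zero. The tangent space is thus the whole of that space, and the gradient $\phi-\xi$ is by definition the efficient influence function \citep[Section 25.3]{vdv1998}.
\end{proof}

\begin{remark}
The same derivative is obtained along other regular submodels. The first equality in \eqref{eq:exact} holds for any path in $\mathcal M$ whose terms are integrable. Suppose the path has densities $p_t$ and is differentiable in quadratic mean with score $s$, that $\phi_t\to\phi$ in $P$-probability, and that $E(\phi_t^2)+E_t(\phi_t^2)$ is bounded. Then $\{\xi(P_t)-\xi(P)\}/t$ is the $L_2$ inner product of $(\sqrt{p_t}-\sqrt p)/t$ and $\phi_t(\sqrt{p_t}+\sqrt p)$. The first factor tends to $s\sqrt p/2$ in norm. The second is bounded in norm and tends weakly to $2\phi\sqrt p$ on $\{p>0\}$. The limit is again $E(\phi s)$.
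\end{remark}

\begin{proof}[Proof of Corollary \ref{cor:nb}]
For $(i)$, average the two expressions for $\mu(a',x)$ in Theorem \ref{thm:id} against $p(a',x)$. For $(ii)$, note that $\xi_3$ is the finite sum over $a'$ of the functionals $E(I(A=a')\eta(a',X))$. By Theorem \ref{thm:eff}, for small $|t|$ the law $P_t$ has a unique bridge function at every level, and the derivatives add. The sum of the functions $\phi-\xi$ over $a'$ is the displayed function. GYST state their hypothesis for the operator $f\mapsto E(f(W,A,X)\mid Z,A,X)$. This is the direct sum of the operators $T$ at the individual levels, so it is bijective exactly when each of them is.
\end{proof}

\section{Details of the Counterexamples}

The construction is in the style of the classical examples of families that are boundedly complete but not complete \citep{lehmann1950}; see \citet{andrews2011} for completeness in $L_2$.

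\begin{proof}[Proof of Proposition \ref{prop:ex}]
Take no covariates, two equally likely treatments, and $M\in\{0,1,2,\dots\}$ with $p(0\mid a')=2/3$ and $p(k\mid a')=4^{-k}$ for $k\ge1$. In both arms, let $V=M$ if $M\geq1$; if $M=0$, let $V=k$ with probability $2^{-k}$, $k\ge1$. Then $E(g(M)\mid V,a')=0$ if and only if
\begin{equation}
\label{eq:null}
g(k)=-\tfrac23\,2^k g(0)\qquad\text{for all }k\ge1.
\end{equation}
For such a function, $\sum_{k\ge1}4^{-k}g(k)^2$ is finite only if $g=0$. So $V$ is complete.

For part $(i)$, let $Z=V$, let $W$ be constant, and let $Y=g(M)$, where $g$ satisfies \eqref{eq:null} with $g(0)=-1/2$. Then $h=0$ solves \eqref{eq:h}. With $p(0\mid a)=1/3$ and $p(k\mid a)=2\cdot4^{-k}$, we get $\psi_1=-1/6+2/3=1/2$, whereas the formula gives $0$.

For part $(ii)$, let $W=V$, let $Z$ be constant, and let $Y=I(M=0)$. Take $p(0\mid a)=1/3$ and $p(k\mid a)=4^{-k}+2^{-k}/3$. In both arms, $W=k$ has probability $4^{-k}+\tfrac23\,2^{-k}$, so $q=1$ solves \eqref{eq:q}. Here $\psi_1=1/3$, whereas the formula gives $2/3$.

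Assumptions \ref{as:pos} and \ref{as:proxy} hold in both examples by construction.
\end{proof}

\end{document}
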